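# Procurement Auctions Beyond Submodularity: The Price of Non-Negative Surplus

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider procurement auctions in which an auctioneer with a known monotone valuation buys from sellers with private costs, and welfare is value minus cost. Deng et al. showed that for submodular valuations, strong welfare guarantees are compatible with incentive compatibility (IC), individual rationality (IR) and non-negative auctioneer surplus (NAS). We determine how far this extends.

Our main theorem applies to every class of valuations closed under non-negative combinations and under renaming, deleting and padding sellers. It gives an exact formula for the bi-criteria guarantees attainable in the Bayesian model with independent, finitely supported costs. Its impossibility half applies to all randomized mechanisms, whatever their running time.

For two standard hierarchies, deterministic prior-free mechanisms meet the bound when computation is unrestricted. The best possible fraction of the optimal welfare is exactly $1/2$ for subadditive valuations and exactly $1-1/q$ for $q$-partitioning valuations. For MPH-$k$ valuations, an $(\alpha,\beta)$ guarantee is possible if and only if $\alpha\le\min\{1,\beta/k\}$. The ratios $1/2$ and $1-1/q$ are also attained with $O(n^2)$ demand and value queries, for $n$ sellers, by a mechanism that is IC in expectation and satisfies IR and NAS in every outcome.

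## 1 Introduction

In this paper, an auctioneer with valuation $f$ buys services from a set $\mathcal N$ of sellers, and seller $i$ has a private cost $c_i$. Buying from a set $S$ creates welfare $f(S)-c(S)$, where $c(S)=\sum_{i\in S}c_i$. Deng, Karbasi, Mirrokni, Paes Leme, Velegkas and Zuo [7] proposed four goals for this setting:

- IC and IR for the sellers;
- NAS, meaning that the payments never exceed the value bought;
- welfare at least $\alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})$, called an $(\alpha,\beta)$ guarantee;
- computational efficiency.

For submodular $f$, they showed that NAS costs nothing. The VCG mechanism already satisfies it, and so do the mechanisms that they build from greedy algorithms. Both proofs bound each payment by a marginal value and then use diminishing returns to add up the marginals.

This argument fails for slightly more general valuations. Suppose that all $n$ sellers together are worth $1$ and every other non-empty set is worth $1/2$. This valuation is subadditive, yet at zero costs VCG pays $n/2$. Since VCG is IC, IR and efficient for every $f$, the obstacle is NAS. We ask how much welfare it forces the auctioneer to give up.

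### 1.1 Our Results

In Section 3 we answer this question exactly, in the Bayesian model, for every *closed* class of valuations. These are the classes closed under non-negative combinations and under renaming, deleting and padding sellers. The answer depends only on the curves $\phi_f(t)$ that give the expected value of a random $t$-fraction of the sellers. Theorem 3.1 defines a number $\alpha^*(\beta)$ from these curves and shows that, for $0<\alpha\le\beta$, an $(\alpha,\beta)$ guarantee is possible if and only if $\alpha\le\alpha^*(\beta)$. The impossibility holds even if the auctioneer knows the cost distributions and needs NAS only on average. It therefore holds in the prior-free model of [7].

In Section 4 we turn to that model. For every closed class and every $\beta\ge1$, an explicit deterministic mechanism attains $(\alpha^*(\beta)/5.1,\beta)$. As $\beta\to\infty$, its guarantee approaches the largest value coefficient that any mechanism can attain. This mechanism is not computationally efficient in general.

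In Section 5 we obtain the following tight bounds, stated for $0<\alpha\le\beta$.

| Valuations | $(\alpha,\beta)$ is possible iff | Matching mechanism |
|---|---|---|
| Submodular | $\alpha\le1$ | VCG [7] |
| Subadditive | $\alpha\le1/2$ | deterministic, prior-free |
| $q$-partitioning | $\alpha\le1-1/q$ | deterministic, prior-free |
| MPH-$k$ | $\alpha\le\min\{1,\beta/k\}$ | deterministic, prior-free |
| $\gamma$-weakly submodular, for $\beta\le1$ | $\alpha\le\beta\int_0^1\frac{1-(1-t)^\gamma}{t}\,dt$ | Bayesian |

The lower bounds let the number of sellers grow. Taking $\alpha=\beta$ in the second row gives a multiplicative guarantee: a subadditive buyer can always secure half of the optimal welfare, however thin the margin between value and cost. Among closed classes that also allow sellers to merge, subadditivity is exactly the condition for a positive multiplicative guarantee to exist.

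Finally, we attain the ratio $1-1/q$ in polynomial time with demand queries. This mechanism is IC in expectation and may pay sellers who do not win. Further related work, including the sources of the ideas we use, is discussed in Appendix A.

## 2 Preliminaries

There are $n$ sellers with costs $c_i\ge0$. Every valuation $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is monotone, has $f(\emptyset)=0$, and is known to the auctioneer. We write $f(i\mid S)=f(S+i)-f(S)$. The set $\mathsf{OPT}$ maximizes $f(S)-c(S)$. Unless an oracle is used, ties between maximizers are broken by a fixed order on sets.

A mechanism maps bids $\boldsymbol b$ to a set $S$ of winners and payments $\boldsymbol p$. Seller $i$ has utility $p_i-c_i\mathbf 1[i\in S]$, and the auctioneer has surplus $f(S)-\sum_ip_i$. We use two notions of feasibility.

- A deterministic mechanism is **feasible** [7] if truthful bidding is a dominant strategy (IC), truthful sellers have non-negative utility (IR), and the surplus is non-negative at every bid profile (NAS).
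- Suppose the costs are independent, with known finitely supported distributions. A randomized mechanism is **Bayesian-feasible** if it is Bayesian IC and interim IR, and its expected surplus is non-negative.

A feasible mechanism is Bayesian-feasible for every such prior. So is a randomized mechanism that satisfies IC, IR and NAS in expectation over its coins.

A mechanism has an $(\alpha,\beta)$ **guarantee** if its welfare is at least $\alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})$. In the Bayesian model we take expectations of both sides. Non-negativity of the welfare follows from IR and NAS.

No guarantee with $\alpha>\beta$ is possible for a non-zero valuation, even with known costs. To see this, price a minimal set of positive value just below that value and make all other sellers prohibitively expensive. We therefore consider $0<\alpha\le\beta$. In this range,

$$\alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})=\alpha\big(f(\mathsf{OPT})-c(\mathsf{OPT})\big)-(\beta-\alpha)c(\mathsf{OPT})\ \ge\ \alpha f(\mathcal N)-\beta c(\mathcal N).\tag{1}$$

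**Valuation classes.** A class $\mathcal F$ containing a non-zero valuation is **closed** if it is preserved by non-negative linear combinations, renaming sellers, deleting sellers, and padding with sellers who contribute nothing. The following classes are closed.

- *$q$-partitioning* valuations [1], for an integer $q\ge2$. For every partition of a set $S$ into $q$ possibly empty parts, and every fractional cover $(w_J)_{J\subseteq[q]}$ of $[q]$, the value $f(S)$ is at most $\sum_Jw_Jf(\text{union of the parts in }J)$. The case $q=2$ is subadditivity.
- *MPH-$k$* valuations [10]. These are maxima of functions $S\mapsto\sum_{E\subseteq S,\,1\le|E|\le k}w_E$ with $w_E\ge0$. The case $k=1$ is XOS.
- *$\gamma$-weakly submodular* valuations [6, 12], for $\gamma\in(0,1]$. They satisfy $\sum_{i\in T\setminus S}f(i\mid S)\ge\gamma(f(T)-f(S))$ whenever $S\subseteq T$.

**Sampling.** Let $S[t]$ contain each element of $S$ independently with probability $t$. The **diagonal** of $f$ is the non-decreasing polynomial $\phi_f(t)=\mathbb E f(\mathcal N[t])$. For a closed class, let

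$$\Phi=\{\phi_f: f\in\mathcal F,\ f(\mathcal N)=1\},\qquad \sigma(t)=\inf_{\phi\in\Phi}\phi(t),\qquad\sigma(1^-)=\lim_{t\uparrow1}\sigma(t).$$

For $a>0$, let $T_a\in[0,1]$ have density $at^{a-1}$. Then $\mathbb E T_a^k=a/(a+k)$.

## 3 The Frontier of a Valuation Class

A **certificate** for $\phi\in\Phi$ is a triple $(a,\theta,\Psi)$ in which $a>0$, $\theta\ge0$, and $\Psi:[0,1]\to\mathbb R_{\ge0}$ is continuous and convex, with

$$\Psi(0)=0\qquad\text{and}\qquad\phi(t)\le\theta+\Psi(t)\quad\text{for all }t\in[0,1].$$

Taking the infimum over all $\phi\in\Phi$ and all certificates for $\phi$, define

$$\alpha^*(\beta)=\inf\ \frac{\theta+\beta\,\mathbb E\Psi(T_a)}{\mathbb E T_a}.\tag{2}$$

We call the fraction in (2) the value of the certificate.

**Theorem 3.1.** *Let $\mathcal F$ be closed and let $0<\alpha\le\beta$. The following are equivalent.*

1. *For every $f\in\mathcal F$ and all independent, finitely supported cost distributions, some Bayesian-feasible mechanism has an $(\alpha,\beta)$ guarantee.*
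2. *$\alpha\le\alpha^*(\beta)$.*

The proof is in Appendix B. To see where (2) comes from, consider a large market in which a $t$-fraction of the sellers is worth $\phi(t)$ and the cheapest $t$-fraction costs $C(t)$. Buying that fraction truthfully takes payments $tC'(t)$. Put weight $\lambda=\mathbb ET_a$ on welfare and $1-\lambda$ on surplus, and choose the costs so that

$$\lambda C(t)+(1-\lambda)tC'(t)=\Psi(t).$$

The weighted objective is then at most $\theta$, so NAS limits the welfare to $\theta/\lambda$. Solving the differential equation shows that all the sellers together cost only $\mathbb E\Psi(T_a)/\lambda$.

The main insight for the converse is that every instance, however small or asymmetric, contains a certificate. We extract it by shrinking the sellers' cost quantiles by a factor $t$ and following a random $t$-fraction of the optimum.

The next bounds make (2) easy to apply.

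**Proposition 3.2.** *For every closed class:*

*(a) $\alpha^*(\beta)\le\sigma(1^-)$ for all $\beta>0$;*

*(b) $\alpha^*(\beta)\le5.1\,\inf_{\phi\in\Phi}\mathbb E\phi(T_\beta)$ for all $\beta\ge1$.*

Part (a) says that value destroyed by deleting a vanishing fraction of the sellers cannot be guaranteed, for any cost coefficient $\beta$.

## 4 A Prior-Free Mechanism Framework

Our deterministic mechanisms apply VCG to a surrogate $G$ of the valuation, with $G(\emptyset)=0$, and rescale the costs. Write

$$DG(S)=\sum_{i\in S}\big(G(S)-G(S-i)\big).$$

> **Algorithm 1: the affine maximizer with surrogate $G$ and scale $\tau>0$**
>
> 1. For $R\subseteq\mathcal N$, let $U(R)=\max_{S\subseteq R}\{G(S)-\tau b(S)\}$.
> 2. Buy from a set $S$ attaining $U(\mathcal N)$.
> 3. Pay each winner $p_i=b_i+(U(\mathcal N)-U(\mathcal N-i))/\tau$. Pay the others nothing.

**Lemma 4.1.** *Algorithm 1 is IC and IR, and its outcome satisfies $b(S)\le\sum_ip_i\le DG(S)/\tau$.*

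We use the surrogates $G_a(S)=\mathbb E f(S[T_a])$, whose marginals have a known sum.

**Lemma 4.2.** *For every $f$ and $a>0$, we have $0\le G_a\le f$ and $DG_a=a(f-G_a)$.*

**Theorem 4.3.** *Let $\mathcal F$ be closed and let $\beta\ge1$. For every $f\in\mathcal F$, Algorithm 1 with $G=G_\beta$ and $\tau=\beta$ is feasible and has an $(\alpha^*(\beta)/5.1,\beta)$ guarantee. Moreover, for each $\alpha<\sigma(1^-)$, it has an $(\alpha,\beta)$ guarantee on all of $\mathcal F$ once $\beta$ is large enough.*

The proofs are in Appendix C. By Proposition 3.2(a), the threshold $\sigma(1^-)$ is exact for both deterministic prior-free mechanisms and Bayesian ones.

## 5 Tight Bounds for Standard Valuation Classes

For the two hierarchies, a suitable choice of $G$ and $\tau$ closes the gap completely. The proofs for this section are in Appendix D.

**Theorem 5.1.** *Let $q\ge2$. For every $q$-partitioning valuation, Algorithm 1 with $G=G_{q-1}$ and $\tau=1-1/q$ is feasible and obtains at least $1-1/q$ of the optimal welfare. For $\alpha>1-1/q$ and any $\beta$, there is a $q$-partitioning valuation and a prior on which no Bayesian-feasible mechanism has an $(\alpha,\beta)$ guarantee.*

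For a subadditive valuation, the mechanism maximizes $2\int_0^1\mathbb Ef(S[t])\,dt-b(S)$. The surrogate can exceed $f$, so the mechanism may buy redundant sellers. The key point is that Lemma 4.2, which bounds the payments, also bounds the cost of this redundancy.

**Theorem 5.2.** *An $(\alpha,\beta)$ guarantee is possible on all MPH-$k$ valuations if and only if $\alpha\le\min\{1,\beta/k\}$. This holds both for feasible and for Bayesian-feasible mechanisms.*

To *merge* a group of sellers is to replace them by one seller who supplies all their services. The subadditive class is preserved by merging, and the next result shows that it is the largest such class with a multiplicative guarantee.

**Corollary 5.3.** *Let $\mathcal F$ be closed and preserved by merging. If all its members are subadditive, feasible mechanisms obtain half of the optimal welfare on $\mathcal F$. Otherwise, Bayesian-feasible mechanisms cannot guarantee any fixed positive fraction.*

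The distorted greedy algorithm used in [7] was designed for weakly submodular functions [12]. For that class, NAS imposes a loss even with unlimited computation.

**Theorem 5.4.** *For $\gamma$-weakly submodular valuations and $0<\beta\le1$,*

$$\alpha^*(\beta)=\beta h_\gamma,\qquad\text{where}\quad h_\gamma=\int_0^1\frac{1-(1-t)^\gamma}{t}\,dt.$$

For example, $h_{1/2}=2-2\ln2\approx0.614$. Here we prove the matching positive result only in the Bayesian model.

### 5.1 Implementation with Demand Queries

A demand query at prices $\boldsymbol p$ returns a maximizer of $f(S)-p(S)$. One demand query and one value query compute

$$W(R)=\max_{S\subseteq R}\{f(S)-b(S)\},$$

by using the bids as prices on $R$ and prohibitive prices elsewhere.

We do not know how to maximize the surrogate of Theorem 5.1 with few queries. Instead, we run VCG on a random set of sellers and redistribute the payments so that NAS holds in every outcome. Define a probability distribution on $\{0,\dots,n\}$ by

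$$\pi_j=\binom{j+q-2}{q-2}\Big/\binom{n+q-1}{q-1}.$$

> **Algorithm 2: a sampling mechanism for $q$-partitioning valuations**
>
> 1. Draw a uniform bijection $\omega:\mathbb Z_n\to\mathcal N$. For $s\in\mathbb Z_n$ and $0\le j\le n$, let $R_{s,j}=\{\omega(s+1),\dots,\omega(s+j)\}$.
> 2. Compute $\overline W=\frac1n\sum_{s,j}\pi_jW(R_{s,j})$ and, for each seller $i$,
> $$y_i=\frac1n\sum_{s,\ j\ge1:\ \omega(s+j)=i}j\pi_j\big(W(R_{s,j})-W(R_{s,j-1})\big).$$
> 3. Independently draw $s$ uniformly and $j$ from $\pi$. Let $R=R_{s,j}$, and buy from a set $S\subseteq R$ attaining $W(R)$.
> 4. Pay $p_i=b_i\mathbf 1[i\in S]+y_iW(R)/\overline W$. The last term is $0$ if $\overline W=0$.

**Theorem 5.5.** *For every $q$-partitioning valuation, Algorithm 2 is IC in expectation and satisfies IR and NAS in every outcome. Its expected welfare is at least $1-1/q$ of the optimum. It makes $O(n^2)$ demand and value queries and runs in time polynomial in $n$ and $q$.*

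By Theorem 5.1, this ratio is optimal.

## 6 Conclusion

We characterized the welfare guarantees compatible with NAS in the Bayesian model for every closed class of valuations. For the $q$-partitioning and MPH-$k$ hierarchies, we showed that neither priors nor randomization improve on deterministic mechanisms.

Two questions remain. We do not know whether prior-free mechanisms reach $\alpha^*(\beta)$ for every closed class. We also do not know whether a deterministic feasible mechanism can obtain half of the optimal welfare for subadditive valuations with polynomially many demand queries.

## References

[1] K. Bangachev and S. M. Weinberg. $q$-partitioning valuations: Exploring the space between subadditive and fractionally subadditive valuations. arXiv:2304.01451.

[2] X. Bei, B. Li, W. Wu and S. Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724.

[3] D. Bergemann, Y. Cai, K. Wang, J. Wu and R. Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489.

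[4] *From compensation design to budget-feasible mechanisms: A constant approximation for subadditive valuations.* Preprint, 2026. Cited from memory; bibliographic details unverified.

[5] S. Cui, H. Huang, Y. Sun and C. Xue. Budget-feasible mechanisms for submodular welfare maximization in procurement auctions. arXiv:2605.00411.

[6] A. Das and D. Kempe. Submodular meets spectral. ICML 2011.

[7] Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas and S. Zuo. Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513.

[8] S. Dobzinski and S. Ovadia. Combinatorial cost sharing. arXiv:1704.08480.

[9] A. Eden, K. Goldner, E. Kerner and T. Tsilivis. From welfare to utility: Generalized objectives in budget-feasible procurement. arXiv:2607.00101.

[10] U. Feige, M. Feldman, N. Immorlica, R. Izsak, B. Lucier and V. Syrgkanis. A unifying hierarchy of valuations with complements and substitutes. AAAI 2015.

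[11] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 1989.

[12] C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity. ICML 2019.

[13] R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. *JACM*, 2011.

[14] Z. Liu, Y. Qin, Z. Ren and Z. Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849.

[15] G. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 1990.

[16] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[17] R. Myerson and M. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 1983.

[18] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

## A Related Work

**Procurement with a welfare objective.** The model is due to Deng et al. [7]. Cui et al. [5] add a budget constraint for submodular valuations, and Eden et al. [9] study budgeted procurement for additive valuations. We impose no budget, and our losses come from the valuation class.

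**Budget balance and gains from trade.** Weighting welfare against surplus goes back to Myerson and Satterthwaite [17], and ironing to Myerson [16]. Liu et al. [14] use this Lagrangian approach to prove a tight ratio of $1/2$ for bilateral trade. The ratio extends to matching markets [2] and to multidimensional markets with additive values and costs [3]. Those results are Bayesian, with private information on both sides. Our $1/2$ has a different cause, since the buyer's valuation is public, and it is attained without priors.

Mailath and Postlewaite [15] showed that voluntary provision of a public project can fail in a large market. Our lower bound is of the same kind, with the cost distribution fitted to the valuation. Passing from one function to a large symmetric instance resembles the refinements of Vondrák [18].

**Potentials and smoothing.** Dobzinski and Ovadia [8] apply VCG to the Hart–Mas-Colell potential [11] in order to recover costs. Algorithm 1 follows their idea, and $G_a/a$ tends to that potential as $a\to0$.

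As we recall it, [4] shows that every subadditive function is within a factor of two of a self-bounding one, meaning a function with $DG\le G$. This also follows from the case $a=1$ of our smoothing, and we do not claim it as new. Running VCG on such a surrogate gives a $(1/2,1)$ guarantee, which is vacuous when the optimum's cost exceeds half its value. Theorem 5.1 gives $(1/2,1/2)$.

The valuation in the lower bound of Theorem 5.1 is from [1]. Scaling payments by the realized outcome, as in Algorithm 2, follows Lavi and Swamy [13].

## B Omitted Details from Section 3

### B.1 Payments in quantile space

Fix a seller $i$ whose cost has support $z_1<\dots<z_\ell$. Let $u_0=0$ and $u_j=\Pr[c_i\le z_j]$. Define the quantile function $\kappa_i(u)=z_j$ for $u\in(u_{j-1},u_j]$, set $\kappa_i(0)=0$, and let $C_i(u)=\int_0^u\kappa_i$. We generate the costs as $c_i=\kappa_i(r_i)$, with independent uniform *ranks* $r_i\in(0,1]$.

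Let $x_j$ be the probability that $i$ wins when her cost is $z_j$, and set $x_{\ell+1}=0$. An allocation rule is *monotone* if $x_1\ge\dots\ge x_\ell$ for every seller. Bayesian IC implies monotonicity, by adding the two incentive constraints for a pair of types.

For a monotone rule, define a random *cutoff* $Q_i$ by $\Pr[Q_i=u_j]=x_j-x_{j+1}$ for $j\ge1$, with the remaining mass at $0$. The probability of winning at rank $r$ is $\Pr[Q_i\ge r]$. Hence, for bounded measurable $\psi$,

$$\mathbb E\big[\psi(r_i)\mathbf 1[i\in S]\big]=\mathbb E\int_0^{Q_i}\psi(v)\,dv.\tag{3}$$

In particular, the expected cost incurred by $i$ is $\mathbb EC_i(Q_i)$.

For $a>0$, put $\lambda=\mathbb ET_a=a/(a+1)$ and

$$K_i(u)=\lambda C_i(u)+(1-\lambda)u\kappa_i(u).$$

Write $\mathrm{Wel}$ and $\mathrm{Sur}$ for the expected welfare and expected surplus.

**Lemma B.1.** *Every Bayesian IC and interim IR mechanism satisfies*

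$$\lambda\,\mathrm{Wel}+(1-\lambda)\,\mathrm{Sur}\le\mathbb Ef(S)-\sum_i\mathbb EK_i(Q_i).$$

*Every monotone rule has Bayesian IC and interim IR payments, independent of $\lambda$, that give equality.*

*Proof.* Type $z_\ell$ has non-negative utility. The utility of type $z_j$ exceeds that of type $z_{j+1}$ by at least $(z_{j+1}-z_j)x_{j+1}$. Summing, the interim payment to type $z_j$ is at least

$$\sum_{l\ge j}(x_l-x_{l+1})z_l.$$

Averaging over types bounds the expected payment from below by $\mathbb E[Q_i\kappa_i(Q_i)]$, which gives the inequality.

For a monotone rule, use exactly the displayed payments. The seller then faces the same interim outcomes as in a lottery that offers the price $z_l$ with probability $x_l-x_{l+1}$. This is Bayesian IC and interim IR. ∎

We also need the identity

$$\mathbb EK_i(uT_a)=\lambda C_i(u).\tag{4}$$

Indeed, $\frac{d}{dt}[t^aC_i(ut)]=t^{a-1}K_i(ut)/(1-\lambda)$ almost everywhere. Integrating over $[0,1]$ and using $a(1-\lambda)=\lambda$ gives (4).

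### B.2 Proof of Theorem 3.1: impossibility

Assume statement 1. Fix $f\in\mathcal F$ on $n$ sellers with $f(\mathcal N)=1$, a certificate $(a,\theta,\Psi)$ for $\phi=\phi_f$, and $\varepsilon>0$. Write $T=T_a$. We build an instance that forces $\alpha$ to be at most the value of the certificate, up to $O(\varepsilon)$.

First replace $\Psi$ near $1$ by a tangent line, lowering it by at most $\varepsilon$, and keep the name $\Psi$. Now $\phi\le\theta+\varepsilon+\Psi$, and $\Psi(u)=\int_0^u\psi$ for a bounded, non-negative, non-decreasing function $\psi$.

**The valuation.** For a large $M$, let $\iota:\mathcal N\to[M]$ be a uniformly random injection. Define a valuation on $M$ sellers by

$$g(S)=\mathbb Ef(\iota^{-1}(S)).$$

Closure gives $g\in\mathcal F$, and $g([M])=1$. Under a uniformly random *map*, the preimage of $S$ is distributed as $\mathcal N[|S|/M]$. Such a map fails to be injective with probability at most $n^2/M$. Therefore

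$$g(S)\le\phi(|S|/M)+n^2/M.\tag{5}$$

**The costs.** Let

$$\kappa(u)=\frac1\lambda\mathbb E[T\psi(uT)],\qquad C(u)=\int_0^u\kappa=\frac1\lambda\mathbb E\Psi(uT).$$

The function $\kappa$ is bounded, non-negative and non-decreasing. Integration by parts gives $\mathbb E[uT\psi(uT)]=a(\Psi(u)-\mathbb E\Psi(uT))$, which rearranges to

$$\lambda C(u)+(1-\lambda)u\kappa(u)=\Psi(u).$$

Round up to $\hat\kappa(u)=\kappa(\lceil mu\rceil/m)$, with $m$ large enough that $\int_0^1\hat\kappa\le C(1)+\varepsilon$. Give seller $i$ the cost $\hat\kappa(r_i)/M$. These costs are independent and finitely supported. Since $\hat\kappa\ge\kappa$, we have $K_i\ge\Psi/M$ for every $i$.

**Bounding the welfare.** Take any Bayesian-feasible mechanism. By $\mathrm{Sur}\ge0$, Lemma B.1 and (3),

$$\lambda\,\mathrm{Wel}\le\mathbb E\Big[g(S)-\frac1M\sum_{i\in S}\psi(r_i)\Big].$$

Let $r_{(1)}\le\dots\le r_{(M)}$ be the sorted ranks. Every set $S$ satisfies

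$$\frac1M\sum_{i\in S}\psi(r_i)\ge\int_0^{|S|/M}\psi(r_{(\lceil Mv\rceil)})\,dv\ge\Psi(|S|/M)-\Delta_M,$$

where $\Delta_M=\int_0^1|\psi(r_{(\lceil Mv\rceil)})-\psi(v)|\,dv$.

For each $v$, the rank $r_{(\lceil Mv\rceil)}$ tends to $v$ in probability. As $\psi$ is bounded and continuous almost everywhere, $\mathbb E\Delta_M\to0$. Using (5), we obtain $\lambda\,\mathrm{Wel}\le\theta+2\varepsilon$ for large $M$.

On the other hand, statement 1 and (1) provide a mechanism with $\mathrm{Wel}\ge\alpha-\beta(C(1)+\varepsilon)$. Hence

$$\alpha\le\frac{\theta+2\varepsilon+\beta\,\mathbb E\Psi(T)}{\lambda}+\beta\varepsilon.$$

The same holds for the original $\Psi$, which is at least as large. Letting $\varepsilon\to0$ and taking the infimum over $f$ and its certificates gives $\alpha\le\alpha^*(\beta)$. ∎

### B.3 Proof of Theorem 3.1: achievability

Assume $\alpha\le\alpha^*(\beta)$. Fix $f\in\mathcal F$ and the cost distributions. Let

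$$V=\mathbb Ef(\mathsf{OPT}),\qquad\Gamma=\mathbb Ec(\mathsf{OPT}),\qquad B=\alpha V-\beta\Gamma.$$

If $V=0$, buying nothing suffices, so assume $V>0$.

**Reduction to one weighted objective.** Consider all monotone randomized rules with the payments of Lemma B.1. Their pairs $(\mathrm{Wel},\mathrm{Sur})$ form a polytope, because there are finitely many cost profiles and all conditions are linear.

Suppose this polytope misses $[B,\infty)\times[0,\infty)$. Strict separation then gives $\lambda\in[0,1]$ such that $\lambda\,\mathrm{Wel}+(1-\lambda)\,\mathrm{Sur}<\lambda B$ throughout the polytope. By compactness, we may take $\lambda\in(0,1)$. It therefore suffices to find, for each $\lambda\in(0,1)$, a monotone rule whose weighted objective is at least $\lambda B$. Fix $\lambda$ and let $a=\lambda/(1-\lambda)$.

**The rule.** Let $\overline K_i$ be the lower convex envelope of the points $(u_j,K_i(u_j))$ for $j=0,\dots,\ell$. On each interval $(u_{j-1},u_j]$, the function $K_i$ is affine, and its right limit at $u_{j-1}$ is at least $K_i(u_{j-1})$. Thus $0\le\overline K_i\le K_i$ on all of $[0,1]$.

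Let $\psi_i$ be the left derivative of $\overline K_i$. It is non-decreasing and constant on each $(u_{j-1},u_j]$, so $\psi_i(r_i)$ is a function of $c_i$. Buy from a maximizer of

$$f(S)-\sum_{i\in S}\psi_i(r_i).$$

This rule is monotone and depends on $r_i$ only through $\psi_i(r_i)$. Its cutoff $Q_i$ is therefore supported on $0$, $1$ and the kinks of $\overline K_i$. At these points $\overline K_i=K_i$. By Lemma B.1 and (3), the weighted objective of the rule equals

$$\theta:=\mathbb E\max_S\Big\{f(S)-\sum_{i\in S}\psi_i(r_i)\Big\}\ge0.$$

**Extracting a certificate.** The rule that buys $\mathsf{OPT}$ is monotone. Let $Q_i^*$ be its cutoffs, and define

$$h(S)=\mathbb Ef(S\cap\mathsf{OPT}),\qquad\Psi(t)=\sum_i\mathbb E\,\overline K_i(tQ_i^*).$$

By closure, $h\in\mathcal F$, and $h(\mathcal N)=V$. The function $\Psi$ is continuous, convex and non-negative, with $\Psi(0)=0$.

Fix $t\in(0,1]$. Draw independent uniform ranks $r'_i$, and let $O$ be the optimum for the costs $\kappa_i(r_i')$. Independently draw $A=\mathcal N[t]$, and set

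$$r_i=\begin{cases}t\,r_i'&\text{if }i\in A,\\ t+(1-t)r_i'&\text{if }i\notin A.\end{cases}$$

The $r_i$ are again independent and uniform. Substituting $S=O\cap A$ into the maximum that defines $\theta$, and then applying (3), gives

$$\theta\ge\mathbb Ef(O\cap A)-\sum_i\mathbb E\big[t\,\psi_i(tr_i')\mathbf 1[i\in O]\big]=\phi_h(t)-\Psi(t).$$

This also holds at $t=0$. Hence $(a,\theta/V,\Psi/V)$ is a certificate for $\phi_{h/V}\in\Phi$. By $\overline K_i\le K_i$ and (4),

$$\mathbb E\Psi(T_a)\le\lambda\sum_i\mathbb EC_i(Q_i^*)=\lambda\Gamma.$$

Definition (2) now yields $\alpha\le(\theta+\beta\lambda\Gamma)/(\lambda V)$. This is $\theta\ge\lambda B$, as required. ∎

### B.4 Proof of Proposition 3.2

For $s\in[1/2,1)$, define the ramp

$$\rho_s(t)=\frac{(t-2s+1)^+}{1-s}.$$

It is convex, vanishes at $0$, takes values in $[0,2]$, and is at least $1$ on $[s,1]$. Its integral over $[0,1]$ is $2(1-s)$.

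(a) For $\phi\in\Phi$ and $a\ge1$, the triple $(a,\phi(s),\rho_s)$ is a certificate. The density of $T_a$ is at most $a$, so

$$\alpha^*(\beta)\le(1+1/a)\big(\sigma(s)+2a\beta(1-s)\big).$$

Let $s\uparrow1$, and then let $a\to\infty$.

(b) Fix $\phi\in\Phi$, and let $s_0=1-1/(2\beta)\ge1/2$. Take

$$a=1,\qquad\theta=\phi(s_0),\qquad\Psi(t)=\int_{s_0}^1\rho_s(t)\phi'(s)\,ds.$$

The function $\Psi$ is convex, and it is continuous by dominated convergence. For $t\ge s_0$ we have $\Psi(t)\ge\phi(t)-\phi(s_0)$. So this is a certificate, and its value is

$$2\int_0^1\min\{1,2\beta(1-s)\}\,\phi'(s)\,ds.$$

Meanwhile, $\mathbb E\phi(T_\beta)=\int_0^1(1-s^\beta)\phi'(s)\,ds$. By concavity of $1-e^{-x}$,

$$1-s^\beta\ge1-e^{-\beta(1-s)}\ge(1-e^{-1/2})\min\{1,2\beta(1-s)\}.$$

The claim follows because $2/(1-e^{-1/2})<5.1$. ∎

## C Omitted Details from Section 4

*Proof of Lemma 4.1.* Algorithm 1 is VCG for the valuation $G/\tau$, so it is IC. Since $U(\mathcal N)\ge U(\mathcal N-i)$, each winner receives at least her bid, which gives IR. Finally, $U(\mathcal N-i)\ge G(S-i)-\tau b(S-i)$ gives $p_i\le(G(S)-G(S-i))/\tau$. ∎

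*Proof of Lemma 4.2.* Monotonicity gives $0\le G_a\le f$. Let $F_t(S)=\mathbb Ef(S[t])$. For $i\in S$,

$$F_t(S)-F_t(S-i)=t\,\mathbb Ef\big(i\mid(S-i)[t]\big).$$

Summing over $i$ gives $DF_t(S)=t\frac{d}{dt}F_t(S)$. Integration by parts then gives

$$DG_a(S)=\int_0^1at^a\frac{d}{dt}F_t(S)\,dt=af(S)-aG_a(S).\qquad∎$$

*Proof of Theorem 4.3.* By the two lemmas, the total payment is at most $f(S)-G_\beta(S)\le f(S)$, so the mechanism is feasible. Since $\beta\ge1$, truthful bidding gives

$$f(S)-c(S)\ge G_\beta(S)-\beta c(S)\ge G_\beta(\mathsf{OPT})-\beta c(\mathsf{OPT}).$$

The restriction of $f$ to $\mathsf{OPT}$ belongs to $\mathcal F$. Therefore

$$G_\beta(\mathsf{OPT})\ge f(\mathsf{OPT})\inf_{\phi\in\Phi}\mathbb E\phi(T_\beta).$$

Proposition 3.2(b) gives the first claim. For the second, choose $s<1$ with $\sigma(s)>\alpha$. Every $\phi\in\Phi$ satisfies $\mathbb E\phi(T_\beta)\ge(1-s^\beta)\sigma(s)$, which exceeds $\alpha$ for large $\beta$. ∎

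## D Omitted Details from Section 5

Let $f$ be $q$-partitioning, and let $P_1,\dots,P_q$ partition $S$. The complements of the parts cover each part $q-1$ times, so

$$\sum_{j=1}^qf(S\setminus P_j)\ge(q-1)f(S).\tag{6}$$

### D.1 Proof of Theorem 5.1

Write $G=G_{q-1}$ and $\tau=1-1/q$.

**The surrogate.** Draw $(w_1,\dots,w_q)$ uniformly from the simplex. Place each element of $S$ independently in $P_j$ with probability $w_j$. Since $\Pr[1-w_j\le t]=t^{q-1}$, each set $S\setminus P_j$ is distributed as $S[T_{q-1}]$. Taking expectations in (6) gives $G\ge\tau f$.

**Feasibility.** Let $S$ be the set bought. Lemmas 4.1 and 4.2 give

$$b(S)\le\sum_ip_i\le q\big(f(S)-G(S)\big)\le f(S).\tag{7}$$

**Welfare.** Under truthful bidding,

$$f(S)-c(S)=\Big[f(S)-G(S)-\frac{c(S)}q\Big]+\Big[G(S)-\tau c(S)\Big].$$

The first bracket is non-negative by (7). By the choice of $S$, the second is at least

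$$G(\mathsf{OPT})-\tau c(\mathsf{OPT})\ge\tau\big(f(\mathsf{OPT})-c(\mathsf{OPT})\big).$$

This proves the ratio. It also gives every $(\alpha,\beta)$ guarantee with $\alpha\le\min\{\beta,\tau\}$.

**Impossibility.** For $n\ge q$, let $f(\mathcal N)=1$, and let every other non-empty set have value $1-1/q$. This valuation is $q$-partitioning [1, Proposition 3.0.3]. Its diagonal satisfies $\phi_f(t)\le1-1/q+t^n$. Letting $n\to\infty$ gives $\sigma(t)\le1-1/q$ for every $t<1$. Proposition 3.2(a) and Theorem 3.1 complete the proof. ∎

### D.2 Proofs of Theorem 5.2 and Corollary 5.3

*Proof of Theorem 5.2.* Let $w$ be a hypergraph function attaining the maximum that defines $f(S)$. Then $f(S)-f(S-i)\le w(S)-w(S-i)$. Summing over $i$ counts each hyperedge at most $k$ times, so $Df\le kf$.

Algorithm 1 with $G=f$ and $\tau=k$ is therefore feasible. Its welfare is at least

$$f(S)-kc(S)\ge\max\{0,f(\mathsf{OPT})-kc(\mathsf{OPT})\}.$$

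This implies every guarantee with $\alpha\le\min\{1,\beta/k\}$.

Conversely, take $k$ sellers who are worth $1$ together and nothing otherwise. This valuation is MPH-$k$ and has diagonal $t^k$. The certificate $(a,0,t^k)$ has value $\beta(a+1)/(a+k)$, which tends to $\beta/k$ as $a\to0$. Also, $\alpha^*(\beta)\le1$ by Proposition 3.2(a). Apply Theorem 3.1. ∎

*Proof of Corollary 5.3.* The positive part is Theorem 5.1 with $q=2$.

If some $f\in\mathcal F$ is not subadditive, there are disjoint sets $A,B$ with

$$v:=\frac{f(A)+f(B)}{f(A\cup B)}<1.$$

Delete all other sellers, merge $A$ and $B$ into one seller each, and normalize. The resulting diagonal is the convex function $\phi(t)=vt+(1-v)t^2$. The certificate $(1,0,\phi)$ has value $\beta(v+\frac23(1-v))<\beta$. By Theorem 3.1, a $(\beta,\beta)$ guarantee is impossible for every $\beta>0$. ∎

### D.3 Proof of Theorem 5.4

Let $\phi_\gamma(t)=1-(1-t)^\gamma$, which is convex and vanishes at $0$.

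**Every certificate has value at least $\beta h_\gamma$.** For $\phi=\phi_f\in\Phi$, weak submodularity gives

$$(1-t)\phi'(t)=\mathbb E\sum_{i\notin\mathcal N[t]}f(i\mid\mathcal N[t])\ge\gamma(1-\phi(t)).$$

Thus $(1-\phi(t))(1-t)^{-\gamma}$ is non-increasing, and $\phi\ge\phi_\gamma$. For $\beta\le1$, every certificate therefore has value at least

$$\beta\,\frac{\mathbb E\phi_\gamma(T_a)}{\mathbb ET_a}=\beta\int_0^1(a+1)t^a\,\frac{\phi_\gamma(t)}t\,dt\ge\beta h_\gamma.$$

The last step is Chebyshev's integral inequality, since $(a+1)t^a$ and $\phi_\gamma(t)/t$ are both non-decreasing.

**The bound is tight.** Let $f(S)=g(|S|)$, where $g(n)=1$ and

$$g(j)=1-\prod_{l=n-j+1}^n(1-\gamma/l)\qquad\text{for }0\le j<n.$$

The increments $\delta_j=g(j+1)-g(j)$ satisfy $\delta_j\ge\gamma(1-g(j))/(n-j)$, with equality for $j\le n-2$. For such $j$,

$$\delta_{j+1}\ge\delta_j\,\frac{n-j-\gamma}{n-j-1}\ge\delta_j,$$

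so $g$ is convex. Consequently, for $j<l\le n$,

$$\gamma\big(g(l)-g(j)\big)\le\gamma(l-j)\frac{1-g(j)}{n-j}\le(l-j)\delta_j.$$

This is $\gamma$-weak submodularity.

If $j/n\to t<1$, then $g(j)\to\phi_\gamma(t)$. By the law of large numbers, the diagonals converge pointwise to $\phi_\gamma$. The convergence is uniform because they are monotone and the limit is continuous. Hence $(a,\varepsilon,\phi_\gamma)$ is a certificate for large $n$. Letting $\varepsilon\to0$ and then $a\to0$, its value tends to $\beta h_\gamma$. ∎

### D.4 Proof of Theorem 5.5

There are $O(n^2)$ sets $R_{s,j}$, which gives the bounds on queries and running time. Since $W$ is monotone and non-negative, $y_i\ge0$. Hence IR holds in every outcome.

**Welfare.** Apply (6) to a set attaining $W(\mathcal N)$. The bids of its members are counted $q-1$ times on both sides, so every partition $P_1,\dots,P_q$ of $\mathcal N$ satisfies

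$$\sum_lW(\mathcal N\setminus P_l)\ge(q-1)W(\mathcal N).$$

Fix $\omega$. Draw a uniform $q$-tuple of non-negative integers with sum $n$. Starting at an independent uniform position, cut the cycle into consecutive arcs of these lengths. The complement of each arc is distributed as $R_{s,j}$, with $s$ uniform and $j$ drawn independently from $\pi$. Taking expectations gives

$$\overline W\ge(1-1/q)\,W(\mathcal N)\qquad\text{for every }\omega.\tag{8}$$

Under truthful bidding, $\overline W$ is the expected welfare given $\omega$. This proves the ratio.

**NAS.** The weights satisfy $(j+1)\pi_{j+1}=(j+q-1)\pi_j$ for $j<n$, and $(n+q-1)\pi_n=q-1$. For each $s$, summation by parts gives

$$\sum_{j=1}^nj\pi_j\big(W(R_{s,j})-W(R_{s,j-1})\big)=(q-1)\Big(W(\mathcal N)-\sum_{j=0}^n\pi_jW(R_{s,j})\Big).$$

Averaging over $s$ and applying (8),

$$\sum_iy_i=(q-1)\big(W(\mathcal N)-\overline W\big)\le\overline W.$$

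In every outcome, the total payment is therefore at most $b(S)+W(R)=f(S)$.

**IC.** Given $\omega$, the expectation of $y_iW(R)/\overline W$ is $y_i$. This includes the case $\overline W=0$, where all $y_i$ vanish.

For fixed $s$ and $j\ge1$, the event $\omega(s+j)=i$ has probability $1/n$. Conditioned on it, $R_{s,j}$ is a uniform $j$-set containing $i$, and $R_{s,j-1}=R_{s,j}-i$. A uniform $j$-set contains $i$ with probability $j/n$. Hence

$$\mathbb Ey_i=\mathbb E\big[W(R)-W(R-i)\big].$$

So at every bid profile, Algorithm 2 has the same expected allocation and payments as VCG run on the random set $R$. The distribution of $R$ does not depend on the bids, and VCG is IC for each fixed $R$. Therefore Algorithm 2 is IC in expectation. ∎
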